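\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\centering\normalfont\scshape}{\thesection.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\fb}{\boldsymbol{f}}
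\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\Tb}{\boldsymbol{T}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\alphab}{\boldsymbol{\alpha}}

\title{\bf A short proof of the convex reformulation\\ for a special class of nonlinear MPC problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf We give a short proof of a theorem of Kl\"adtke and Schulze Darup that reduces certain NMPC problems to finitely many convex subproblems. The systems have a linear drift, an input interval containing zero, and a scalar input gain that is non-negative and concave, or non-positive and convex, on each of finitely many convex regions. The terminal ingredients must be convex, and the stage cost must be convex on each region after a change of input. The proof rests on one weighted mean of three inputs. It needs neither the theory of exact linearization nor separate arguments for the different signs.}

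\section{Introduction}

The optimal control problems (OCPs) in nonlinear model predictive control (NMPC) are rarely convex, which makes exact convex reformulations valuable. For a class of bilinear systems, Schulze Darup and M\"onnigmann \cite{ECC13} represented the constraints that result from exact linearization by finitely many convex sets. With Kl\"adtke, they later obtained exact NMPC solutions for special bilinear systems \cite{NMPC21}. Kl\"adtke and Schulze Darup \cite{KSD22} then treated systems with a linear drift and a scalar input gain $g$ that is piecewise non-negative and concave, or non-positive and convex. Their main theorem \cite[Thm.~2]{KSD22} splits the transformed constraint set into one convex set per piece. For suitable costs and terminal sets, $s$ pieces and a horizon $N$ then lead to $s^N$ convex subproblems.

The derivation in \cite{KSD22} has two stages. The first uses controllability to construct an output of full relative degree, passes to a companion form, and transforms back. The second describes each piece by two inequalities and determines their curvature from the signs of $g$, of a linearization parameter, and of the input bounds.

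In this paper, we replace the first stage by a substitution and the second by a single identity. The hypothesis on $g$ says that three numbers have a common sign: the two terms of a convex combination of values of $g$, and the gap in Jensen's inequality. We use them as weights for two given inputs and the zero input. The resulting mean is admissible, and it produces exactly the required convex combination. Since a mean does not change when all weights change sign, both alternatives for $g$ are covered at once. The original proof is elementary, too. What we gain is the removal of its preparations and its sign cases, together with an explicit formula for the interpolating input.

The statement, the treatment of the zeros of $g$, and the choice of costs are due to \cite{KSD22}. So is the enumeration of scenarios, which parallels \cite{MR03}. Reweighting a convex combination is a classical device. It underlies the distributive law for convex sets \cite[Thm.~3.2]{Roc70} and the convexity of perspective images \cite[Sect.~2.3.3]{BV04}. We also claim no novelty for the substitution. It appears in \cite{KSD22} as a consequence of the linearization and, as we recall it, the multi-input sequel \cite{KSD23} uses the scaled input directly. We could not consult the text of that sequel, so our comparison is with \cite{KSD22}. None of the proofs below relies on a cited result.

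Section~\ref{sec:basics} states the OCP, and Section~\ref{sec:system} introduces the system class and the substitution. The proof is given in Section~\ref{sec:convex}. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:summary} concludes.

\section{Basics on NMPC}\label{sec:basics}

Consider a system $\xb(k+1)=\fb(\xb(k),u(k))$ with constraint sets $\Xc\subseteq\R^n$ and $\Uc\subseteq\R$. A horizon $N\geq 1$, a stage cost $\ell$, a terminal cost $\varphi$, and a terminal set $\Tc\subseteq\Xc$ define the OCP
\begin{align}
\label{eq:NMPC}
V(\xb):=\inf\ \ &\varphi(\hat\xb(N))+\sum_{k=0}^{N-1}\ell(\hat\xb(k),\hat u(k))\\
\nonumber
\text{s.t.}\ \ &\hat\xb(0)=\xb,\quad \hat\xb(N)\in\Tc,\\
\nonumber
&\hat\xb(k+1)=\fb(\hat\xb(k),\hat u(k)),\\
\nonumber
&(\hat\xb(k),\hat u(k))\in\Xc\times\Uc
\end{align}
in the sequences $\hat\xb$ and $\hat u$. Here and below, constraints involving $k$ are imposed for $k\in\{0,\dots,N-1\}$. We use infima, with $\inf\emptyset=\infty$, so that existence of minimizers need not be assumed.

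\section{System specification and input substitution}\label{sec:system}

We work with the following systems.

\begin{assum}\label{ass:system}
The dynamics are given by
$$
\fb(\xb,u)=\Ab\xb+g(\xb)\,\bb\,u
$$
with $\Ab\in\R^{n\times n}$, $\bb\in\R^n$, and $g:\R^n\to\R$. The interval $\Uc=[\underline u,\overline u]$ contains $0$. Moreover, $\Xc=\bigcup_{i=1}^s\Xc_i$ with convex sets $\Xc_i$, on each of which $g$ is non-negative and concave, or non-positive and convex.
\end{assum}

This is implied by \cite[Assum.~1]{KSD22}. The further conditions made there, namely controllability of $(\Ab,\bb)$, $g(\zerob)\neq0$, $\zerob\in\mathrm{int}(\Xc_1)$, and $\underline u<0<\overline u$, will not be needed.

Fix any $\alphab\in\R^n$ and any non-zero $b_0,\beta\in\R$. We introduce an artificial input $v$ through
\begin{equation}\label{eq:sub}
b_0v-\alphab^\top\xb=\beta g(\xb)u,
\end{equation}
that is, through
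$$
(\xb,v)=\Phi(\xb,u):=\left(\xb,\frac{\beta g(\xb)u+\alphab^\top\xb}{b_0}\right).
$$
The map $\Phi$ is defined everywhere, and $\Phi(\xb,u)$ is a linear function of the pair $(\xb,g(\xb)u)$. Solving \eqref{eq:sub} for $g(\xb)u$ shows that
\begin{equation}\label{eq:lin}
\fb(\xb,u)=\widehat\Ab\xb+\hat\bb v\quad\text{if}\quad(\xb,v)=\Phi(\xb,u),
\end{equation}
where $\widehat\Ab:=\Ab-\bb\alphab^\top/\beta$ and $\hat\bb:=b_0\bb/\beta$.

\begin{remark}
The linear model of \cite{KSD22} is a special case of \eqref{eq:lin}. We check this only for comparison. There, $\cb$ satisfies $\cb^\top\Ab^j\bb=0$ for $0\leq j\leq n-2$, and
$$
\beta=\cb^\top\Ab^{n-1}\bb\neq0,\quad
\alphab^\top=\cb^\top\Big(\Ab^n+\sum_{j=0}^{n-1}a_j\Ab^j\Big).
$$
The model is $(\Tb^{-1}\widetilde\Ab\Tb,\,b_0\Tb^{-1}\eb_n)$, where the invertible matrix $\Tb$ has the rows $\cb^\top,\dots,\cb^\top\Ab^{n-1}$, the companion matrix $\widetilde\Ab$ has the last row $-(a_0,\dots,a_{n-1})$, and $\eb_n$ is the last unit vector. Comparing rows gives $\Tb\bb=\beta\eb_n$ and $\Tb\Ab=\widetilde\Ab\Tb+\eb_n\alphab^\top$. Hence, $\Tb\widehat\Ab=\widetilde\Ab\Tb$ and $\Tb\hat\bb=b_0\eb_n$, so the two models agree.
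\end{remark}

\section{Convex reformulations via weighted means}\label{sec:convex}

\subsection{The constraints and their convex decomposition}

We first recall the sets of \cite{KSD22}. For $g(\xb)\neq0$, let
$$
\Psi(\xb,v):=\frac{b_0v-\alphab^\top\xb}{\beta g(\xb)}.
$$
The transformed constraint set and its pieces are
\begin{align*}
\Zc:={}&\{(\xb,v)\mid\xb\in\Xc,\ g(\xb)\neq0,\ \Psi(\xb,v)\in\Uc\}\\
&\cup\{(\xb,v)\mid\xb\in\Xc,\ g(\xb)=0,\ v=\alphab^\top\xb/b_0\},\\
\Zc_i:={}&\{(\xb,v)\mid\xb\in\Xc_i,\ b_0v-\alphab^\top\xb\in\beta g(\xb)\,\Uc\}.
\end{align*}
In \cite{KSD22}, the interval $\beta g(\xb)\,\Uc$ is called $\Uc_i(\xb)$. It is written there through its endpoints $\beta g(\xb)\underline u$ and $\beta g(\xb)\overline u$, ordered by the sign of $\beta g$ on $\Xc_i$.

\begin{thm}[{\cite[Thm.~2]{KSD22}}]\label{thm:main}
Under Assumption~\ref{ass:system}, we have $\Zc=\bigcup_{i=1}^s\Zc_i$, and every $\Zc_i$ is convex.
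\end{thm}

\begin{proof}
Equation~\eqref{eq:sub} reads $u=\Psi(\xb,v)$ if $g(\xb)\neq0$ and $v=\alphab^\top\xb/b_0$ if $g(\xb)=0$. Thus, the definitions of $\Zc$ and $\Zc_i$ both ask that \eqref{eq:sub} hold for some $u\in\Uc$, i.e.,
\begin{equation}\label{eq:image}
\Zc=\Phi(\Xc\times\Uc)\quad\text{and}\quad\Zc_i=\Phi(\Xc_i\times\Uc).
\end{equation}
This gives the union.

For convexity, take $(\xb,u),(\xb',u')\in\Xc_i\times\Uc$ and $\eta\in(0,1)$, and put $\xb_\eta:=\eta\xb+(1-\eta)\xb'\in\Xc_i$. By Assumption~\ref{ass:system}, the weights
$$
p:=\eta g(\xb),\quad q:=(1-\eta)g(\xb'),\quad r:=g(\xb_\eta)-p-q
$$
are all non-negative or all non-positive. Hence, the mean
\begin{equation}\label{eq:mean}
u_\eta:=\frac{p\,u+q\,u'+r\cdot0}{p+q+r},
\end{equation}
taken as $0$ if all weights vanish, is a convex combination of $u,u',0\in\Uc$ and lies in $\Uc$. Since $p+q+r=g(\xb_\eta)$,
\begin{equation}\label{eq:key}
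g(\xb_\eta)u_\eta=\eta\,g(\xb)u+(1-\eta)\,g(\xb')u'.
\end{equation}
As $\Phi(\xb,u)$ is linear in $(\xb,g(\xb)u)$, it follows that
\[
\eta\,\Phi(\xb,u)+(1-\eta)\,\Phi(\xb',u')=\Phi(\xb_\eta,u_\eta)\in\Zc_i.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:multi}
The only properties of $\Uc$ used for \eqref{eq:mean} and \eqref{eq:key} are convexity and $0\in\Uc$. The same lines therefore show that $\{(\xb,g(\xb)\ub)\mid\xb\in\Xc_i,\ \ub\in\Uc\}$ is convex for every convex $\Uc\subseteq\R^m$ containing the origin. This covers the dynamics $\Ab\xb+g(\xb)\Bb\ub$ with coupled input constraints, where no description by two endpoints is available.
\end{remark}

\subsection{The cost functions and the terminal set}

Theorem~\ref{thm:main} does not involve the costs. To apply it to the OCP, we adopt the convexity requirements of \cite[Sect.~IV.B]{KSD22}.

\begin{assum}\label{ass:cost}
On $\Xc\times\Uc$, the stage cost has the form $\ell=\hat\ell\circ\Phi$, where $\hat\ell:\Zc\to\R$ is convex on every $\Zc_i$. The set $\Tc$ and the function $\varphi:\Tc\to\R$ are convex.
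\end{assum}

Further conditions on these ingredients are imposed in \cite{KSD22} for closed-loop stability. They play no role in the reformulation.

\subsection{Evaluation by scenarios}

To each scenario $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{N-1})\in\{1,\dots,s\}^N$, we assign the subproblem
\begin{align}
\label{eq:subproblem}
V^{\varepsilon}(\xb):=\inf\ \ &\varphi(\hat\xb(N))+\sum_{k=0}^{N-1}\hat\ell(\hat\xb(k),\hat v(k))\\
\nonumber
\text{s.t.}\ \ &\hat\xb(0)=\xb,\quad\hat\xb(N)\in\Tc,\\
\nonumber
&\hat\xb(k+1)=\widehat\Ab\hat\xb(k)+\hat\bb\hat v(k),\\
\nonumber
&(\hat\xb(k),\hat v(k))\in\Zc_{\varepsilon_k}.
\end{align}

\begin{cor}\label{cor:OCP}
Under Assumptions~\ref{ass:system} and~\ref{ass:cost}, the $s^N$ subproblems \eqref{eq:subproblem} are convex, and
$$
V(\xb)=\min_\varepsilon V^\varepsilon(\xb)\quad\text{for every }\xb\in\R^n.
$$
The OCP \eqref{eq:NMPC} has a minimizer if and only if some subproblem of smallest value has one. Any minimizer of such a subproblem gives a minimizer of \eqref{eq:NMPC} with the same states and the inputs
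\begin{equation}\label{eq:recover}
\hat u(k):=\begin{cases}
\Psi(\hat\xb(k),\hat v(k))&\text{if }g(\hat\xb(k))\neq0,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{cor}

\begin{proof}
Convexity follows from Theorem~\ref{thm:main}, Assumption~\ref{ass:cost}, and the linear dynamics. Now apply $\Phi$ at every stage of a feasible point of \eqref{eq:NMPC}. By \eqref{eq:lin} and \eqref{eq:image}, the result is feasible for some subproblem. Conversely, given a feasible point of a subproblem, the inputs \eqref{eq:recover} lie in $\Uc$ and satisfy \eqref{eq:sub} by the definition of $\Zc$. By \eqref{eq:lin}, they provide a preimage that is feasible for \eqref{eq:NMPC}. We thus have a map from the feasible set of \eqref{eq:NMPC} onto the union of the feasible sets of \eqref{eq:subproblem}. It preserves costs because $\ell=\hat\ell\circ\Phi$, and the remaining claims follow.
\end{proof}

For the parameters used in \cite{KSD22}, the problems \eqref{eq:subproblem} are exactly the subproblems solved there. The computational effort is therefore unchanged.

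\section{Numerical examples}\label{sec:examples}

We evaluate \eqref{eq:mean} for two gains from \cite{KSD22}, with $\Xc=[-2,2]^2$, $\Uc=[-2,2]$, $\eta=1/2$, and $u=u'=2$.

\begin{exmp}
Let $g(\xb)=4\cos(\frac{3\pi}{8}(x_1-x_2))$, and let $\xb'=(\frac43,0)$, where $g$ vanishes. The state $\xb=\zerob$ shares the region $|x_1-x_2|\leq\frac43$ with $\xb'$. We find
$$
(p,q,r)=(2,\,0,\,2\sqrt2-2)\quad\text{and}\quad u_\eta=\sqrt2.
$$
The state $\xb=(\frac43,-\frac43)$ shares the region $\frac43\leq x_1-x_2\leq4$ with $\xb'$. Its weights are the negatives of those above, so that again $u_\eta=\sqrt2$.
\end{exmp}

\begin{exmp}
The sign of $r$ is essential. Take
$$
g(\xb)=\tfrac{3}{64}(x_1^2+x_2^2)-\tfrac18x_1x_2-2
$$
and $\xb=-\xb'=(2,2)$. Then $p=q=-\frac{17}{16}$, but $r=\frac18$. The only solution of \eqref{eq:key} is $u_\eta=\frac{17}{8}\notin\Uc$, so $\Zc$ is not convex. This gain is described as convex in Example~1 of the preprint of \cite{KSD22}, apparently because of a misprint. With $\frac{3}{16}$ in place of $\frac{3}{64}$, it is convex and non-positive on $\Xc$, and it has the zeros $\pm(2,-2)$ reported there.
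\end{exmp}

\section{Summary and Outlook}\label{sec:summary}

Under Assumption~\ref{ass:system}, the convex decomposition of \cite{KSD22} follows from one weighted mean, in which the Jensen gap of the gain is the weight of the zero input. Under Assumption~\ref{ass:cost} as well, the reformulation of the OCP is then a change of variables.

The argument leaves the restrictions on the gain and on the costs in place. It extends to several inputs with a common gain by Remark~\ref{rem:multi}. With a different gain for each input, however, the weights differ between the inputs, and the resulting means need not respect coupled input constraints. It would be interesting to determine which couplings still admit a convex decomposition.

\end{document}
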